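\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cnv}{cnv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\def\R{\mathbb{R}}
\def\oR{\overline{\R}}
\def\BB{\mathbb{B}}
\def\Sph{\mathbb{S}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\ox{\bar{x}}
\def\ov{\bar{v}}
\def\la{\langle}
\def\ra{\rangle}
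\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\numberwithin{equation}{section}

\title{\bf Distance to Convexity of Regular Composite Functions and Prox-Regular Sets via Variational Modulus of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. A locally Lipschitz or hypoconvex function is known to be convex exactly when its variational modulus of convexity is nonnegative on the whole subdifferential graph. This paper shows that the size of the set where the modulus is negative controls the distance to convexity. Let $\ph$ be the sum of a regular locally Lipschitz function and a proper lower semicontinuous convex function on $\R^n$, with a bounded domain of diameter $d$. Let $\rho$ be the uniform distance from $\ph$ to its convex envelope. We prove that $\rho$ is at most $Cd$ times the volume radius of the set of subgradients at which the modulus is negative. The constant $C$ is absolute, and apart from its value the estimate is optimal in every dimension. We also prove that the part of the subdifferential graph with negative modulus has $n$-dimensional measure at least $c_n\rho^{(n+1)/2}/d$, where the exponent is optimal. For compact, connected, prox-regular sets in dimension $n\ge2$, we bound the Hausdorff distance to the convex hull in terms of the measure of the normal directions with negative modulus, again optimally up to an absolute constant. This yields a stability estimate, with the optimal exponent, in the Chern--Lashof theorem for compact connected embedded $\mathcal{C}^2$ hypersurfaces.}

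\section{Introduction}

When a nonconvex optimization problem is replaced by its convex relaxation, the error is governed by the distance from the objective $\ph$ to its convex envelope $\ph^{**}$,
\begin{equation}\label{eq:rho}
\rho(\ph):=\sup\big\{\ph(x)-\ph^{**}(x)\;\big|\;x\in\dom\ph^{**}\big\}.
\end{equation}
This is the {\em lack of convexity} that enters the duality gap estimates of Aubin and Ekeland \cite{ae76}. It is a global quantity, whereas the information supplied by second-order variational analysis is local.

\medskip
Local conditions for $\rho(\ph)=0$ have been obtained with several kinds of generalized second derivatives; see \cite{ccyy11,ch11,clmn16,cy19,phat26}. The work closest to ours is that of Phat and Rockafellar \cite{pr26}. It is based on variational convexity \cite{r19,varprox} and on the associated modulus $\cnv\ph(x|v)$ from \cite{roc24}; see also \cite{g25,kmp23}. They prove that a locally Lipschitz or hypoconvex function is convex if and only if $\cnv\ph(x|v)\ge0$ for all $(x,v)\in\gph\partial\ph$, and that the same test on the indicator function characterizes convexity of a closed connected set \cite[Theorems 3.6, 3.10 and 5.6]{pr26}.

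\medskip
Variational convexity, however, was designed for nonconvex functions, and for those the test fails somewhere. This leads to the following question: if the test fails only on a small set, must the function be close to a convex one? For a hypoconvex function whose domain has diameter $d$, the results of \cite{pr26} give $\rho(\ph)\le sd^2/2$ when the modulus is everywhere at least $-s$. That bound depends only on the worst point, and gains nothing when such points are rare. We answer the question in terms of the sets
\begin{equation}\label{eq:NV}
\cN(\ph):=\big\{(x,v)\in\gph\partial\ph\;\big|\;\cnv\ph(x|v)<0\big\},\qquad
\cV(\ph):=\big\{v\;\big|\;(x,v)\in\cN(\ph)\text{ for some }x\big\},
\end{equation}
with estimates that do not depend on how negative the modulus is.

\medskip
Our main results are the following.
\begin{itemize}
\item First, let $\ph$ be the sum of a regular locally Lipschitz function and a proper lower semicontinuous convex function, with a bounded domain of diameter $d>0$. We prove that
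\begin{equation}\label{eq:intro}
\rho(\ph)\le 10^4\,d\,\Big(\frac{\vol\cV(\ph)}{\omega_n}\Big)^{1/n}
\qquad\text{and}\qquad
\cH^n\big(\cN(\ph)\big)\ge c_n\,\frac{\rho(\ph)^{(n+1)/2}}{d},
\end{equation}
where $\omega_n$ is the volume of the unit ball and $\cH^n$ is the Hausdorff measure. In no dimension can $10^4$ be replaced by a number below $1/2$, and the exponent $(n+1)/2$ is optimal. Both inequalities come from a structural fact. The set of those $v$ for which $\ph-\la v,\cdot\ra$ has a stationary point that is not a local minimizer contains a translate of {\em every} curve of length less than $\rho(\ph)/d$. These results, with an affine invariant version that also allows coercive functions on unbounded domains, are in Section~\ref{sec:functions}.

\item Second, let $\Omega\subset\R^n$, $n\ge2$, be compact, connected and prox-regular, and let $\sigma$ be the fraction of unit vectors that belong to $\cV(\delta_\Omega)$. We prove that the Hausdorff distance between $\Omega$ and its convex hull, and that between their boundaries, are at most $C\sigma^{1/(n-1)}\diam\Omega$ with an absolute constant $C$. This is optimal up to the value of $C$. It follows that a compact connected embedded $\mathcal{C}^2$ hypersurface with almost minimal total absolute curvature is close to a convex one, at the optimal rate. These results are in Section~\ref{sec:sets}.
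\end{itemize}

The first inequality in \eqref{eq:intro} has the form of Alexandrov's maximum principle \cite[Section 9.1]{gt}. That principle compares a function with its boundary values and uses only points at which the function is touched from above by an affine function. A function may be far from convex without having any such point in the interior of its domain, so saddle points of every index must be taken into account here. Qualitative links between convexity and the behavior of linear perturbations or sections go back to Aumann \cite{au36}, Chern and Lashof \cite{cl57} and Kuiper \cite{ku70}; for functions, see \cite{ri05,vh12}. We are not aware of earlier estimates of the form \eqref{eq:intro}, even for smooth functions.

\medskip
The paper proceeds as follows. Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:tilts} shows that, for almost every tilt outside $\cV(\ph)$, the sublevel sets of the tilted function above its minimum are contractible. Section~\ref{sec:curves} uses contractibility to select approximate minimizers continuously, with an error equal to the length of a curve, and then constructs a suitable short curve. Sections~\ref{sec:functions} and \ref{sec:sets} contain the main theorems and the examples that show their sharpness. Section~\ref{sec:conclusion} lists some open questions.

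\section{Preliminaries from Variational Analysis}\label{sec:prelim}

We work in $\R^n$ with the Euclidean norm $\|\cdot\|$, closed balls $\BB(x,r)$ and unit sphere $\Sph^{n-1}$, and we put $\oR:=\R\cup\{\infty\}$. The symbol $\vol$ denotes {\em outer} Lebesgue measure, so no measurability is assumed of the sets in \eqref{eq:NV}. The Hausdorff measure $\cH^n$ is normalized to agree with $\vol$ on $\R^n$. A {\em symmetric convex body} is a compact convex set $B=-B$ with nonempty interior, and $\|\cdot\|_B$ is the norm with unit ball $B$. The length of a curve in this norm is its {\em $B$-length}. A curve and its image are denoted by the same letter. The polar of a set $K$ is $K^\circ:=\{u\mid\la u,x\ra\le1\text{ for all }x\in K\}$. Throughout the paper,
$$
C_0:=10^4.
$$

Our terminology follows \cite{rw98}. In particular, $\partial\ph$ is the limiting subdifferential, $N_\Omega$ is the limiting normal cone, $\delta_\Omega$ is the indicator function, and $\ph^*$ is the Fenchel conjugate. For a locally Lipschitz function $f$, we write $f^\circ(x;w)$ for Clarke's directional derivative and $\bar\partial f(x)$ for Clarke's subdifferential \cite{clarke}. If $f$ is (subdifferentially) {\em regular} at $x$, then $\bar\partial f(x)=\partial f(x)$. A function $\ph$ is {\em $s$-convex} if $\ph-\frac s2\|\cdot\|^2$ is convex, and {\em hypoconvex} if this holds for some $s\in\R$.

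\begin{Definition}[variational convexity and its modulus {\rm\cite{varprox,roc24}}]\label{def:vc}\rm
Let $\ph\colon\R^n\to\oR$ be proper and lower semicontinuous (l.s.c.), and let $\ov\in\partial\ph(\ox)$. We call $\ph$ {\em variationally $s$-convex} at $\ox$ for $\ov$ if there are a proper l.s.c.\ $s$-convex function $\widehat\ph$, open convex neighborhoods $U$ of $\ox$ and $V$ of $\ov$, and $\ve>0$ such that $\widehat\ph\le\ph$ on $U$,
\begin{equation}\label{eq:vc}
(U\times V)\cap\gph\partial\widehat\ph=\big\{(x,v)\in(U\times V)\cap\gph\partial\ph\;\big|\;\ph(x)<\ph(\ox)+\ve\big\},
\end{equation}
and $\widehat\ph(x)=\ph(x)$ for all $(x,v)$ in this set. For $s=0$ we speak of {\em variational convexity}. The {\em variational modulus of convexity} $\cnv\ph(\ox|\ov)$ is the supremum of all such $s$, and is $-\infty$ if there is none.
\end{Definition}

\begin{Remark}\label{rem:facts}\rm
We use the following consequences of the definition.
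\begin{itemize}
\item[\bf(a)] If $\ph$ is $s$-convex near $x$, then $\cnv\ph(x|v)\ge s$ for all $v\in\partial\ph(x)$.
\item[\bf(b)] If $\cnv\ph(x|v)>s$, then $\la v'-v,x'-x\ra\ge s\|x'-x\|^2$ whenever $v'\in\partial\ph(x')$ and $(x',v',\ph(x'))$ is close enough to $(x,v,\ph(x))$.
\item[\bf(c)] If $\ph$ is variationally convex at $x$ for $v$, then $x$ is a local minimizer of $\ph-\la v,\cdot\ra$.
\item[\bf(d)] If $q$ is a convex quadratic function, then $\cnv(\ph+q)\big(x|v+\nabla q(x)\big)\ge\cnv\ph(x|v)$. To see this, use $\widehat\ph+q$ and $\ve/2$ with smaller neighborhoods.
\item[\bf(e)] For a closed set $\Omega$ and $t>0$, we have $\cnv\delta_\Omega(x|tv)=t\cnv\delta_\Omega(x|v)$.
\end{itemize}
\end{Remark}

A proper l.s.c.\ function $\ph$ is {\em coercive} if $\ph(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. This holds whenever $\dom\ph$ is bounded. If $\ph$ is coercive, then $\ph^*$ is finite and continuous, and each {\em tilted function} $\ph_v:=\ph-\la v,\cdot\ra$ attains its minimum value $-\ph^*(v)$. We call $v$ a {\em tilt}, and we call $x$ a {\em stationary point} of $\ph_v$ if $v\in\partial\ph(x)$. Put
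$$
D(x,v):=\ph(x)+\ph^*(v)-\la v,x\ra=\ph_v(x)-\min\ph_v,\qquad M_c(v):=\{x\mid D(x,v)\le c\}.
$$
Thus $M_c(v)$, $c\ge0$, is the nonempty compact set of $c$-minimizers of $\ph_v$. For $\eta\ge0$, let
$$
\cS_\eta(\ph):=\big\{v\;\big|\;v\in\partial\ph(x)\text{ and }D(x,v)>\eta\text{ for some }x\big\}
$$
be the set of tilts having a stationary point whose value exceeds the minimum by more than $\eta$.

\begin{Definition}[regular composite functions]\label{def:comp}\rm
We call $\ph\colon\R^n\to\oR$ {\em regular composite} if $\ph=f+\psi$ on $\dom\psi$ and $\ph=\infty$ elsewhere, where $\psi$ is proper, l.s.c.\ and convex, and $f$ is locally Lipschitz and regular on an open set containing the closure of $\dom\psi$.
\end{Definition}

This class contains all proper l.s.c.\ hypoconvex functions. It also contains the restrictions of regular locally Lipschitz functions, such as $\mathcal{C}^1$ functions, to nonempty closed convex sets. Its members need not be prox-regular. They satisfy the sum rule $\partial\ph=\partial f+\partial\psi$ by \cite[Corollary 10.9]{rw98}. If $\dom\psi$ is bounded, then $\dom\ph^{**}=\dom\psi$ and $\rho(\ph)$ is at most the oscillation of $f$ on $\dom\psi$, which is finite.

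\medskip
A closed set $\Omega$ is {\em prox-regular} if $\delta_\Omega$ is prox-regular at every $x\in\Omega$ for the subgradient $0$. By \cite[Proposition 1.2 and Theorem 1.3]{prt00}, this holds exactly when the projection $P_\Omega$ is single-valued and continuous on a neighborhood of $\Omega$. We use only the latter property.

\section{Stationary Points and Sublevel Sets of Tilted Functions}\label{sec:tilts}

In this section, we convert information on the variational modulus at a fixed tilt into topological information on the sets $M_c(v)$. A stationary point with zero modulus need not be a local minimizer, as $x\mapsto x^3$ shows. Our first lemma says that this happens only for a null set of tilts.

\begin{Lemma}[nonnegative modulus and local minimality]\label{lem:sard}
Let $\ph\colon\R^n\to\oR$ be proper and l.s.c. For almost every $v\in\R^n$, each stationary point $x$ of $\ph_v$ with $\cnv\ph(x|v)\ge0$ is a local minimizer of $\ph_v$.
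\end{Lemma}

\begin{proof}
Wherever $\cnv\ph(\ox|\ov)\ge0$, Definition~\ref{def:vc} applies with $s=-1$. It provides $\widehat\ph$ and an open neighborhood $O:=U\times V\times(-\infty,\ph(\ox)+\ve)$ of $(\ox,\ov,\ph(\ox))$. Countably many of these neighborhoods cover all such triples. It therefore suffices to treat the stationary points with $(x,v,\ph(x))$ in one fixed $O$.

Consider the Moreau envelope $e(p):=\min_y\{\widehat\ph(y)+\|y-p\|^2\}$. Since $\widehat\ph$ is $(-1)$-convex, $e$ has a Lipschitz gradient, and
$$
p\mapsto\big(x(p),v(p)\big):=\big(p-\tfrac12\nabla e(p),\nabla e(p)\big)
$$
maps $\R^n$ onto $\gph\partial\widehat\ph$, with $\widehat\ph(x(p))=e(p)-\frac14\|v(p)\|^2$; see \cite[Lemma 2.5]{dd22}. Let $X$ be the set of points at which $\nabla e$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula \cite{eg}, $\nabla e(X)$ is a null set.

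Let $v\notin\nabla e(X)$, and suppose that $v\in\partial\ph(x)$, $(x,v,\ph(x))\in O$ and $\cnv\ph(x|v)\ge0$. By \eqref{eq:vc}, we have $(x,v)=(x(p),v(p))$ for $p:=x+v/2$. Hence $\nabla e$ has an invertible derivative $A$ at $p$. For $p'$ near $p$, \eqref{eq:vc} gives $v(p')\in\partial\ph(x(p'))$, and $\ph(x(p'))=\widehat\ph(x(p'))\to\ph(x)$ as $p'\to p$. Apply Remark~\ref{rem:facts}(b) with $p'=p+th$, divide by $t^2$, and let $t\downarrow0$ and then $s\uparrow0$. We obtain $\la Ah,h-\frac12Ah\ra\ge0$, so
$$
\la Ah,h\ra\ge\tfrac12\|Ah\|^2>0\quad\text{for all }h\ne0.
$$
Thus $\la\nabla e(p+h)-v,h\ra>0$ for all small $h\ne0$, and $p$ is a local minimizer of $e-\la v,\cdot\ra$. For $y$ near $x$, it follows that
$$
\ph(y)\ge\widehat\ph(y)\ge e(y+v/2)-\tfrac14\|v\|^2\ge e(p)+\la v,y-x\ra-\tfrac14\|v\|^2=\ph(x)+\la v,y-x\ra.\qedhere
$$
\end{proof}

We next need a version of the deformation and mountain pass arguments of nonsmooth critical point theory \cite{chang81,sz86}. We prove it in a form that serves both functions and sets. Let $F$ be a continuous real function on a metric space $E$. By a {\em descent} we mean a continuous map $(t,z)\mapsto h_t(z)$ from $[0,1]\times E$ to $E$ such that $h_0$ is the identity and $F(h_t(z))<F(z)$ whenever $h_t(z)\ne z$. If $h$ and $h'$ are descents, then so is $(t,z)\mapsto h'_t(h_t(z))$.

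\begin{Lemma}[deformations]\label{lem:deform}
Suppose that any two points of $E$ lie in a compact connected subset of $E$, and that the sets $E_c:=\{F\le c\}$ are compact. Let $Z\subset E$ be a closed set containing all local minimizers of $F$. Assume that for each $z\notin Z$ there is a descent $h$ with $h_1(z)\ne z$. Then the following hold:
\begin{itemize}
\item[\bf(i)] If $c>\sup_ZF$ and $A\subset E$ is compact, there is a descent $h$ such that $F<c$ on $h_1(A)$.
\item[\bf(ii)] If every point of $Z$ is a local minimizer of $F$, then every point of $Z$ is a global minimizer.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $Y$ be a compact set disjoint from $Z$. It is covered by finitely many open sets $\{z\mid h^i_1(z)\ne z\}$, where the $h^i$ are descents. Their composition is a descent $h$ such that
\begin{equation}\label{eq:strict}
F(h_1(z))<F(z)\quad\text{for all }z\in Y.
\end{equation}
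Indeed, the first $h^i_1$ that moves $z$ lowers $F$, and the later ones do not raise it.

To prove (i), take $Y:=\{c\le F\le\max_AF\}$. By compactness, the decrease in \eqref{eq:strict} is bounded below on $Y$ by a positive constant. Composing $h$ with itself sufficiently many times gives the required descent.

To prove (ii), observe that $Z_c:=Z\cap\{F=c\}$ is both closed and open in $E_c$ for every $c$. Indeed, $F\ge c$ on an open neighborhood of any point of $Z_c$, and all points of $E_c$ in that neighborhood are local minimizers with value $c$. Now suppose that $x\in Z$ and $F(y)<F(x)$. Let $c$ be the infimum of $\max_\Gamma F$ over all compact connected sets $\Gamma$ containing $x$ and $y$. The components of $x$ in the sets $E_{c+1/k}$ form a decreasing sequence of compact connected sets containing $y$. Their intersection $\Gamma\subset E_c$ is compact and connected, and contains $x$ and $y$.

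Since $y\notin Z_c$, the set $\Gamma$ does not meet $Z_c$. In particular, $F(x)<c$. Choose $h$ satisfying \eqref{eq:strict} for $Y:=\Gamma\cap\{F=c\}$. The union of $h_1(\Gamma)$ with the paths $t\mapsto h_t(x)$ and $t\mapsto h_t(y)$ is a compact connected set containing $x$ and $y$, and $F<c$ on it. This contradicts the definition of $c$.
\end{proof}

\begin{Proposition}[tilts of regular composite functions]\label{prop:tilts}
Let $\ph$ be regular composite and coercive. Then the following hold:
\begin{itemize}
\item[\bf(i)] If $\eta\ge0$ and $v\notin\cS_\eta(\ph)$, then $M_c(v)$ is contractible for every $c>\eta$.
\item[\bf(ii)] We have $v\in\cS_0(\ph)$ if and only if $\ph_v$ has a stationary point that is not a local minimizer. At such a point, $\ph$ is not variationally convex for $v$.
\item[\bf(iii)] The set $\cS_0(\ph)\setminus\cV(\ph)$ is null.
\end{itemize}
\end{Proposition}

\begin{proof}
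Write $\ph=f+\psi$ as in Definition~\ref{def:comp} and fix $v$. On the closed convex set $E:=\epi\psi$, consider
$$
F(x,\alpha):=f(x)+\alpha-\la v,x\ra+\ph^*(v)=D(x,v)+\big(\alpha-\psi(x)\big).
$$
The first expression shows that $F$ is locally Lipschitz near $E$. The second one and coercivity show that its sublevel sets in $E$ are compact. Let
$$
Z:=\{z\in E\mid F^\circ(z;z'-z)\ge0\text{ for all }z'\in E\}.
$$
This set contains the local minimizers of $F$ on $E$, and it is closed because $F^\circ$ is upper semicontinuous. A point $(x,\alpha)\in E$ belongs to $Z$ exactly when
$$
f^\circ(x;y-x)-\la v,y-x\ra+\psi(y)\ge\alpha\quad\text{for all }y\in\dom\psi.
$$
Taking $y=x$ and then using the sum rule of convex analysis, we see that this means $\alpha=\psi(x)$ and $v\in\bar\partial f(x)+\partial\psi(x)$. Since $f$ is regular, we get
\begin{equation}\label{eq:Z}
Z=\big\{(x,\psi(x))\;\big|\;v\in\partial\ph(x)\big\}.
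\end{equation}
If $\bar z\in E\setminus Z$, choose $z'\in E$ with $F^\circ(\bar z;z'-\bar z)<0$. By the definition of $F^\circ$ and the Lipschitz property, there is $\tau\in(0,1)$ such that $F(z+t(z'-z))<F(z)$ whenever $\|z-\bar z\|<\tau$ and $0<t\le\tau$. Hence
$$
h_t(z):=z+t\max\{0,\tau-\|z-\bar z\|\}\,(z'-z)
$$
is a descent that moves $\bar z$, and Lemma~\ref{lem:deform} applies.

We now verify (i). By \eqref{eq:Z}, $\sup_ZF\le\eta<c$. Lemma~\ref{lem:deform}(i) gives a descent $h$ with $h_1(\conv E_c)\subset E_c$. The identity of $E_c$ is homotopic within $E_c$ to the restriction of $h_1$, which factors through the convex set $\conv E_c$. Thus $E_c$ is contractible. The projection $(x,\alpha)\mapsto x$ maps $E_c$ to $M_c(v)$ and has the continuous right inverse
$$
x\mapsto\big(x,\;c-f(x)+\la v,x\ra-\ph^*(v)\big).
$$
So $M_c(v)$ is homeomorphic to a retract of $E_c$, and is contractible as well.

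For (ii), suppose that all stationary points of $\ph_v$ are local minimizers. Then all points of $Z$ are local minimizers of $F$. By Lemma~\ref{lem:deform}(ii), $F=0$ on $Z$, that is, $v\notin\cS_0(\ph)$. The converse is clear, and the last claim of (ii) is Remark~\ref{rem:facts}(c). Finally, (iii) follows from (ii) and Lemma~\ref{lem:sard}.
\end{proof}

\section{Continuous Approximate Minimizers and Short Curves}\label{sec:curves}

The minimizers of $\ph_v$ jump as $v$ varies when $\ph$ is not convex. In this section, we show that approximate minimizers can still be chosen continuously if every translate of a fixed curve meets a tilt with contractible sublevel sets. The error is the length of the curve, with no factor depending on the dimension. Lengths are measured in a norm of the following kind.

\begin{Definition}[admissible bodies]\label{def:adm}\rm
Let $\ph$ be proper, l.s.c.\ and coercive, and let $0<r<\infty$. A symmetric convex body $B$ is {\em $r$-admissible} for $\ph$ if
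$$
\la u,x-y\ra\le\|u\|_B\quad\text{for all }u,v\in\R^n\text{ and }x,y\in M_r(v).
$$
\end{Definition}

If all the sets $M_r(v)$ have diameter at most $d\in(0,\infty)$, then $\BB(0,1/d)$ is $r$-admissible. If $\dom\ph$ lies in a compact convex set $K$ with nonempty interior, then $(K-K)^\circ$ is $r$-admissible for every $r$.

\begin{Lemma}[change of tilt]\label{lem:transfer}
Let $\ph$ be proper, l.s.c.\ and coercive, and let $B$ be $r$-admissible. If $D(x,v)+\|v'-v\|_B<r$, then $D(x,v')\le D(x,v)+\|v'-v\|_B$.
\end{Lemma}

\begin{proof}
Put $u:=v'-v$ and $g(t):=D(x,v+tu)$ for $t\in[0,1]$. Suppose that $g(t)\le r$, and pick $y\in M_0(v+tu)$. Then $\ph^*(v)\ge\la v,y\ra-\ph(y)=\ph^*(v+tu)-t\la u,y\ra$. Since $x,y\in M_r(v+tu)$, this gives
$$
g(t)\le g(0)+t\la u,y-x\ra\le g(0)+t\|u\|_B<r.
$$
Hence the continuous function $g$ never takes the value $r$. So $g(1)<r$, and the displayed estimate holds for $t=1$.
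\end{proof}

Building a continuous approximation of a contractible-valued mapping by induction over skeleta is a classical device of fixed point theory; see \cite{mc74}. What matters below is the ordering of the vertices by their position on the curve, which makes the errors telescope.

\begin{Proposition}[continuous approximate minimizers]\label{prop:select}
Let $\ph$ be proper, l.s.c.\ and coercive, and let $B$ be $r$-admissible. Let $\eta,\ell,a\ge0$ satisfy
$$
b:=\eta+\ell+(2n+1)a<r.
$$
Let $\gamma\colon[0,\ell]\to\R^n$ be $1$-Lipschitz for $\|\cdot\|_B$ with $\gamma(0)=0$, and let $Q\subset\R^n$ be compact. Suppose that for every $v\in Q$ there is $w\in v+\gamma+aB$ such that $M_c(w)$ is contractible for all $c>\eta$. Then the following hold:
\begin{itemize}
\item[\bf(i)] For every $\ve>0$ there is a continuous map $\xi\colon Q\to\dom\ph$ with $D(\xi(v),v)\le b+\ve$ for all $v\in Q$.
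\item[\bf(ii)] If $Q=\BB(0,R)$, then
\begin{equation}\label{eq:envelope}
\inf_y\big\{\ph(y)+R\|x-y\|\big\}\le\ph^{**}(x)+b\quad\text{for all }x\in\R^n.
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
Choose $\theta>0$ with $(n+2)\theta<\min\{\ve,r-b\}$. Since $Q$ has covering dimension at most $n$, it is covered by nonempty relatively open sets $Q_1,\dots,Q_m$ of $B$-diameter at most $\theta$ such that no point lies in more than $n+1$ of them. Pick $v_i\in Q_i$. By assumption, there are $t_i\in[0,\ell]$ and $w_i$ such that
$$
\|w_i-v_i-\gamma(t_i)\|_B\le a
$$
and $M_c(w_i)$ is contractible for all $c>\eta$. Number the sets so that $t_1\le\dots\le t_m$.

The nerve of this cover is the complex formed by the faces $\Delta_I$ of the standard simplex in $\R^m$ for which $\bigcap_{i\in I}Q_i\ne\varnothing$. For such a set $I$ with $k+1$ elements, so that $k\le n$, put $i:=\min I$ and
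$$
c_I:=\eta+\theta+(\ell-t_i)+k(2a+\theta).
$$
Note that $\eta<c_I<r$. We construct a continuous map $\Xi$ on the nerve such that
\begin{equation}\label{eq:induct}
\Xi(\Delta_I)\subset M_{c_I}(w_{\min I})\quad\text{for every face }\Delta_I.
\end{equation}
Send the $i$th vertex to any point of $M_0(w_i)$. Suppose that $\Xi$ has been defined on all faces of dimension less than $k$, and let $\Delta_I$ have dimension $k$. For a proper face $\Delta_J$ of $\Delta_I$, the indices $i:=\min I$ and $j:=\min J$ satisfy $t_i\le t_j$. Since $Q_i$ meets $Q_j$, the points $v_i$ and $v_j$ are at $B$-distance at most twice the mesh of the cover. We may take this mesh to be at most $\theta/2$ from the outset. Then
$$
\|w_i-w_j\|_B\le(t_j-t_i)+2a+\theta,\qquad\text{and so}\qquad c_J+\|w_i-w_j\|_B\le c_I<r.
$$
Lemma~\ref{lem:transfer} shows that $\Xi$ maps the whole boundary of $\Delta_I$ into $M_{c_I}(w_i)$. This set is contractible, so $\Xi$ extends continuously to $\Delta_I$ with values in it. This proves \eqref{eq:induct}.

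Let $\chi=(\chi_1,\dots,\chi_m)$ be a partition of unity subordinate to the cover, and put $\xi:=\Xi\circ\chi$. Given $v\in Q$, let $I:=\{j\mid v\in Q_j\}$ and $i:=\min I$. Then $\chi(v)\in\Delta_I$ and $\|v-w_i\|_B\le\theta+t_i+a$. Consequently,
$$
D(\xi(v),w_i)+\|v-w_i\|_B\le c_I+\theta+t_i+a\le b+(n+2)\theta<\min\{b+\ve,r\}.
$$
One more application of Lemma~\ref{lem:transfer} gives (i).

To prove (ii), fix $x\in\R^n$. By Brouwer's theorem, the map $v\mapsto P_Q(v+x-\xi(v))$ has a fixed point $v\in Q$. This point maximizes $\la\cdot,x-\xi(v)\ra$ over $Q$, so $\la v,x-\xi(v)\ra=R\|x-\xi(v)\|$. Therefore
$$
\ph(\xi(v))+R\|x-\xi(v)\|=D(\xi(v),v)+\la v,x\ra-\ph^*(v)\le b+\ve+\ph^{**}(x).
$$
Letting $\ve\downarrow0$ yields \eqref{eq:envelope}.
\end{proof}

It remains to find a short curve none of whose translates stays inside a given set of small volume. This belongs to the circle of Moser's worm problem. Marstrand \cite{ma79} proved that a planar set containing a congruent copy of every curve of unit length cannot have arbitrarily small area; see also \cite{fo16}. We need a statement for translates, in an arbitrary norm, with a constant independent of $n$, and we give a complete proof.

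\begin{Lemma}[short curves that leave small sets]\label{lem:curve}
Let $B$ be a symmetric convex body, let $\ell>0$, and let $A\subset\R^n$ satisfy $\vol A<(\ell/C_0)^n\vol B$. Then there is a curve $\gamma\colon[0,\ell]\to\R^n$, $1$-Lipschitz for $\|\cdot\|_B$ and with $\gamma(0)=0$, such that no translate of $\gamma$ is contained in $A$.
\end{Lemma}

\begin{proof}
All distances in this proof refer to $\|\cdot\|_B$, and we write $|X|:=\vol X/\vol B$. By scaling, we may assume that $\ell=200$. Then $A$ lies in an open set $U$ with $|U|<a_0^n$, where $a_0:=1/50$. For $j=0,1,\dots$, put
$$
r_j:=2^{1-4^j},\qquad\theta_j:=2^{-j},\qquad m_j:=8^{j+1},\qquad
a_{j+1}:=a_j\,\frac{(1+\theta_j)\,e^{\theta_j}}{1-2r_{j+1}/r_j}.
$$
We have $\prod_j(1+\theta_j)<4.82$, $\prod_je^{\theta_j}<7.39$ and $\prod_j(1-2r_{j+1}/r_j)^{-1}<1.34$. The product of these three bounds is less than $50$, so $a_0\le a_j<1$ for all $j$. Call a point $x$ {\em $j$-light} if
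$$
|U\cap(x+r_jB)|\le(a_jr_j)^n.
$$
Every point is $0$-light, since $r_0=1$.

\medskip\noindent
{\em Claim. For each $j$ there is a set $F_j\subset r_jB$ of at most $m_j$ points such that, for every $j$-light point $x$, some point of $x+F_j$ is $(j+1)$-light.}

\medskip
Write $r:=r_j$, $s:=r_{j+1}$, $\theta:=\theta_j$ and $m:=m_j$. Let $H$ be the set of points that are not $(j+1)$-light. We shall choose $F_j$ in $(r-2s)B$. So it suffices to consider the set $L$ of those $j$-light points $x$ for which $x+(r-2s)B$ meets $H$.

Each ball of radius $s$ centered in $H$ contains a part of $U$ of measure greater than $(a_0s)^n$. A disjoint family of such balls therefore has at most $s^{-n}$ members. Taking a maximal family, we cover $H$ by at most $s^{-n}$ balls of radius $2s$, and hence $L$ by at most $s^{-n}$ balls of radius $r$. Let $L'$ be a maximal $\theta s$-separated subset of $L$. By comparing volumes, a ball of radius $r$ contains at most $(1+2r/(\theta s))^n\le(3/(\theta s))^n$ points of $L'$. Thus
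\begin{equation}\label{eq:net}
\#L'\le\Big(\frac3{\theta s^2}\Big)^n.
\end{equation}
Consider the open set
$$
H':=\big\{y\;\big|\;|U\cap(y+(1+\theta)sB)|>(a_{j+1}s)^n\big\},
$$
which contains $H+\theta sB$. For a $j$-light point $x$, Fubini's theorem gives
$$
\int_{x+(r-2s)B}|U\cap(y+(1+\theta)sB)|\,\frac{dy}{\vol B}\le\big((1+\theta)s\big)^n\,|U\cap(x+rB)|\le\big((1+\theta)s\,a_jr\big)^n.
$$
If $u$ is uniformly distributed in $(r-2s)B$, Markov's inequality shows that $x+u\in H'$ with probability at most
$$
\Big(\frac{(1+\theta)\,a_jr}{a_{j+1}(r-2s)}\Big)^n=e^{-\theta n}.
$$
Let $F_j$ consist of $m$ independent copies of $u$. By \eqref{eq:net}, the probability that $x+F_j\subset H'$ for some $x\in L'$ is at most $\big(3e^{-\theta m}/(\theta s^2)\big)^n$. This is less than $1$, because
$$
\ln\frac3{\theta s^2}<(j+8\cdot4^j)\ln2<8\cdot4^j=\theta m.
$$
Fix a choice of $F_j$ for which this event does not occur. Any $x\in L$ is within distance $\theta s$ of some $x'\in L'$, and $x'+u\notin H'$ for some $u\in F_j$. Then $x+u\notin H$, which proves the claim.

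\medskip
Form the tree whose root is $0$ and whose other nodes are the sums $u_0+\dots+u_j$ with $u_i\in F_i$, each joined by a segment to $u_0+\dots+u_{j-1}$. Its total length is at most
$$
\sum_{j\ge0}m_0\cdots m_j\,r_j=8+64+8+2^{-33}+2^{-210}+\cdots<81.
$$
Walking around the first $k$ levels of the tree gives a curve of length less than $162$ that starts at $0$ and visits all their nodes. Parametrize these curves as $1$-Lipschitz maps on $[0,200]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a $1$-Lipschitz curve $\gamma$ with $\gamma(0)=0$. Its image contains all nodes and, being compact, all their limits.

Let $v\in\R^n$. Applying the claim repeatedly, we find $u_j\in F_j$ such that $x_j:=v+u_0+\dots+u_{j-1}$ is $j$-light for every $j$. The points $x_j$ converge to some $x\in v+\gamma$. Since $a_j<1$, none of the balls $x_j+r_jB$ is contained in $U$. As $U$ is open and $r_j\to0$, we conclude that $x\notin U$. Hence $v+\gamma\not\subset A$.
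\end{proof}

\section{Distance to Convexity of Functions via Variational Modulus of Convexity}\label{sec:functions}

We can now prove the main theorem.

\begin{Theorem}[size of the set of nonconvex tilts]\label{thm:main}
Let $\ph\colon\R^n\to\oR$ be regular composite and coercive. Let $0\le\eta<r\le\rho(\ph)$ with $r<\infty$, and let $B$ be $r$-admissible for $\ph$. Then the following hold:
\begin{itemize}
\item[\bf(i)] If $\gamma$ is a curve of $B$-length $\ell$, and $a\ge0$ satisfies $\ell+(2n+1)a<r-\eta$, then $\cS_\eta(\ph)$ contains a translate of $\gamma+aB$.
\item[\bf(ii)] We have
\begin{equation}\label{eq:main}
\vol\cV(\ph)\ge\vol\cS_\eta(\ph)\ge\Big(\frac{r-\eta}{C_0}\Big)^n\vol B.
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
To prove (i), translate $\gamma$ so that it starts at $0$, and parametrize it by $B$-length. Suppose that the assertion fails. Then every set $v+\gamma+aB$ contains a tilt $w\notin\cS_\eta(\ph)$. By Proposition~\ref{prop:tilts}(i), $M_c(w)$ is contractible for all $c>\eta$. Proposition~\ref{prop:select} now gives \eqref{eq:envelope} for every $R>0$, with $b=\eta+\ell+(2n+1)a<r$. Since $\ph$ is l.s.c.\ and bounded below, the left side of \eqref{eq:envelope} tends to $\ph(x)$ as $R\to\infty$. Thus $\rho(\ph)\le b<r$, a contradiction.

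The first inequality in \eqref{eq:main} follows from $\cS_\eta(\ph)\subset\cS_0(\ph)$ and Proposition~\ref{prop:tilts}(iii). If the second one failed, we would have $\vol\cS_\eta(\ph)<(\ell/C_0)^n\vol B$ for some $\ell\in(0,r-\eta)$. The curve given by Lemma~\ref{lem:curve} would then contradict (i) with $a=0$.
\end{proof}

For a bounded domain, the theorem takes the following form.

\begin{Theorem}[distance to the convex envelope]\label{thm:alex}
Let $\ph\colon\R^n\to\oR$ be regular composite, and suppose that the closure $K$ of $\dom\ph$ has diameter $d\in(0,\infty)$. Then
\begin{equation}\label{eq:alex}
\rho(\ph)\le C_0\,d\,\Big(\frac{\vol\cV(\ph)}{\omega_n}\Big)^{1/n}.
\end{equation}
If $K$ has nonempty interior, then also
\begin{equation}\label{eq:affine}
\rho(\ph)\le C_0\Big(\frac{\vol\cV(\ph)}{\vol(K-K)^\circ}\Big)^{1/n}.
\end{equation}
\end{Theorem}

\begin{proof}
We may assume that $\rho(\ph)>0$. Apply Theorem~\ref{thm:main}(ii) with $\eta=0$ and $r=\rho(\ph)$, taking $B=\BB(0,1/d)$ for \eqref{eq:alex} and $B=(K-K)^\circ$ for \eqref{eq:affine}.
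\end{proof}

For hypoconvex functions with bounded domain, the case $\cV(\ph)=\varnothing$ is the convexity criterion of \cite[Theorem 3.10]{pr26}. The next example shows that only the numerical value of $C_0$ can be improved.

\begin{Example}\label{ex:bump}\rm
Let $K\subset\R^n$ be any symmetric convex body, and let $\ve\in(0,1/2]$. Mollifying the function $\max\{0,1-(1+\ve)\|x\|_K\}$, we get a smooth function $f$ supported in the interior of $K$ such that
$$
0\le f\le1,\qquad f(0)\ge1-\ve,\qquad\nabla f(\R^n)\subset(1+\ve)K^\circ.
$$
Let $\ph:=f+\delta_K$. Then $\ph^{**}=\delta_K$, so $\rho(\ph)\ge1-\ve$. Since $\ph$ is convex near each boundary point of $K$, we have
$$
\cV(\ph)\subset(1+\ve)K^\circ=2(1+\ve)(K-K)^\circ.
$$
Hence \eqref{eq:affine} fails with any constant below $1/2$, for every $n$ and every symmetric $K$. Taking a Euclidean ball for $K$ gives the same conclusion for \eqref{eq:alex}.
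\end{Example}

\begin{Remark}[on the regularity assumption]\rm
For $\ph(x):=-|x|+\delta_{[-1,1]}(x)$ we have $\rho(\ph)=1$ and $\cV(\ph)=\{-1,1\}$. So regularity of $f$ cannot simply be dropped. It was used, however, only to obtain \eqref{eq:Z}. For an arbitrary locally Lipschitz $f$, define $\cS_\eta(\ph)$ with $\bar\partial f+\partial\psi$ in place of $\partial\ph$, and add to $\cV(\ph)$ all vectors in the sets $(\bar\partial f(x)+\partial\psi(x))\setminus\partial\ph(x)$. Theorems~\ref{thm:main} and \ref{thm:alex} then hold with the same proofs.
\end{Remark}

\begin{Remark}[related estimates]\rm
With $\ell=0$, Theorem~\ref{thm:main}(i) bounds the inradius of $\cS_\eta(\ph)$ from below, while (ii) bounds its volume. These two statements resemble estimates for symplectic capacities and shortest billiard trajectories. There, a volume bound is due to Viterbo \cite{vi00}, and inradius bounds with a factor of order $n$ are due to Artstein-Avidan and Ostrover \cite{ao14} for convex domains and to Irie \cite{irie} for general smooth domains. Our proofs do not use these results.
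\end{Remark}

Theorem~\ref{thm:alex} is of interest already for smooth functions, where it gives Jensen's inequality with an error controlled by the Hessian determinant.

\begin{Corollary}[an Alexandrov-type estimate for Jensen's inequality]\label{cor:smooth}
Let $f$ be of class $\mathcal{C}^2$ near a nonempty compact convex set $K\subset\R^n$, and let $K_-$ be the set of $x\in K$ at which $\nabla^2f(x)$ is not positive semidefinite. Suppose that $K_-$ contains no boundary point of $K$. Then, for every convex combination $\sum_i\lambda_ix_i$ of points of $K$,
$$
f\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_if(x_i)+C_0\diam K\,\Big(\frac1{\omega_n}\int_{K_-}|\det\nabla^2f(x)|\,dx\Big)^{1/n}.
$$
\end{Corollary}

\begin{proof}
We may assume that $K$ is not a single point. Put $\ph:=f+\delta_K$. If $x\in K\setminus K_-$, then for each $s<0$ the function $\ph$ is $s$-convex near $x$. So $\cnv\ph(x|v)\ge0$ for all $v\in\partial\ph(x)$. Since $K_-$ lies in the interior of $K$, it follows that $\cV(\ph)\subset\nabla f(K_-)$. The result follows from \eqref{eq:alex} and the area formula.
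\end{proof}

Some condition at the boundary is needed here, as $f(x)=-x_1^2$ shows for $n\ge2$. Theorem~\ref{thm:alex} needs none, because $\cV(f+\delta_K)$ takes the normal vectors of $K$ into account.

\medskip
For Lipschitz functions it suffices to examine tilts of bounded size. This gives a probabilistic estimate and a test involving finitely many tilts.

\begin{Corollary}[random tilts and finitely many tilts]\label{cor:random}
Let $\ph=f+\delta_K$ be regular composite, where $K$ is a compact convex set of diameter $d>0$ and $f$ is $L$-Lipschitz on $K$ with $L>0$. Then the following hold:
\begin{itemize}
\item[\bf(i)] Let $\eta\ge0$, and let $p$ be the (outer) probability that a tilt drawn uniformly from $\BB(0,2L)$ belongs to $\cS_\eta(\ph)$. Then $\rho(\ph)\le\eta+2C_0Ld\,p^{1/n}$.
\item[\bf(ii)] Let $W\subset\R^n$ and $\alpha>0$ satisfy $\BB(0,L)\subset W+\BB(0,\alpha)$. If $\ph$ is variationally convex at $x$ for $w$ whenever $w\in W\cap\partial\ph(x)$, then $\rho(\ph)\le(2n+1)\alpha d$.
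\end{itemize}
\end{Corollary}

\begin{proof}
We use Proposition~\ref{prop:select} with $Q=\BB(0,L)$ and $B=\BB(0,1/d)$, which is $r$-admissible for every $r$. For $R=L$ and $x\in K$, the left side of \eqref{eq:envelope} equals $\ph(x)$.

If (i) fails, choose $\ell$ with $2C_0Ld\,p^{1/n}<\ell<\rho(\ph)-\eta$. Note that $\ell<Ld$. The set $A:=\cS_\eta(\ph)\cap\BB(0,2L)$ satisfies $\vol A=p(2Ld)^n\vol B<(\ell/C_0)^n\vol B$. Let $\gamma$ be the curve from Lemma~\ref{lem:curve}. Its Euclidean length is less than $L$. For $v\in Q$, the curve $v+\gamma$ therefore stays in $\BB(0,2L)$, and so it contains a tilt outside $\cS_\eta(\ph)$. Propositions~\ref{prop:tilts}(i) and \ref{prop:select}(ii) give $\rho(\ph)\le\eta+\ell$, a contradiction.

In (ii), the set $W$ is disjoint from $\cS_0(\ph)$ by Proposition~\ref{prop:tilts}(ii). Apply Propositions~\ref{prop:tilts}(i) and \ref{prop:select}(ii) with $\eta=\ell=0$ and $a=\alpha d$.
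\end{proof}

We turn to the set $\cN(\ph)$ itself. It projects onto $\cV(\ph)$, so \eqref{eq:alex} bounds its measure from below by a multiple of $(\rho(\ph)/d)^n$. For small $\rho(\ph)$ and $n\ge2$, the true order is larger. To find it, we use the freedom in the choice of the admissible body.

\begin{Theorem}[size of the nonconvex part of the subdifferential graph]\label{thm:graph}
There is $c_n>0$, depending only on $n$, such that every regular composite function $\ph\colon\R^n\to\oR$ whose domain has diameter $d\in(0,\infty)$ satisfies
$$
\cH^n\big(\cN(\ph)\big)\ge c_n\,\frac{\rho(\ph)^{(n+1)/2}}{d}.
$$
\end{Theorem}

\begin{proof}
Assume that $\rho:=\rho(\ph)>0$, and put $r:=\rho/(2n)$. We first claim that there are $x_0,x_1\in\dom\ph$ and $t\in(0,1)$ with
\begin{equation}\label{eq:chord}
\ph\big((1-t)x_0+tx_1\big)>(1-t)\ph(x_0)+t\ph(x_1)+r.
\end{equation}
Otherwise, induction shows that Jensen's inequality for $n+1$ points holds up to the error $nr$. Since $\ph$ is l.s.c.\ and coercive, $\ph^{**}(x)$ is the infimum of $\sum_i\lambda_i\ph(y_i)$ over the representations $x=\sum_i\lambda_iy_i$ as a convex combination of $n+1$ points \cite[Proposition 2.31 and Corollary 3.47]{rw98}. We would get $\rho\le nr=\rho/2$, which is absurd.

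Let $e$ be the unit vector in the direction of $x_1-x_0$, and let $P$ be the orthogonal projection onto $e^\perp$. The function
$$
\widetilde\ph(x):=\ph(x)+\tfrac12\|P(x-x_0)\|^2
$$
is regular composite and agrees with $\ph$ on $[x_0,x_1]$. By \eqref{eq:chord}, $\rho(\widetilde\ph)\ge r$.

Let $x$ and $y$ be $r$-minimizers of the same tilted function $\widetilde\ph_v$, and let $z$ be their midpoint. We have $\ph(z)\le\ph^{**}(z)+\rho\le\frac12(\ph(x)+\ph(y))+\rho$. Therefore
$$
\min\widetilde\ph_v\le\widetilde\ph_v(z)\le\min\widetilde\ph_v+r+\rho-\tfrac18\|P(x-y)\|^2,
$$
which gives $\|P(x-y)\|\le4\sqrt\rho$. Hence the unit ball $B$ of the norm
$$
\|u\|_B:=d\,|\la u,e\ra|+4\sqrt\rho\,\|Pu\|
$$
is $r$-admissible for $\widetilde\ph$. It is a double cone of volume $2\omega_{n-1}(4\sqrt\rho)^{1-n}/(nd)$, where $\omega_0:=1$. Theorem~\ref{thm:main}(ii) yields
$$
\vol\cV(\widetilde\ph)\ge\Big(\frac\rho{2nC_0}\Big)^n\,\frac{2\omega_{n-1}}{nd\,(4\sqrt\rho)^{n-1}}.
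$$
By Remark~\ref{rem:facts}(d), $\cV(\widetilde\ph)$ lies in the image of $\cN(\ph)$ under the $\sqrt2$-Lipschitz map $(x,v)\mapsto v+P(x-x_0)$. Thus $\vol\cV(\widetilde\ph)\le2^{n/2}\cH^n(\cN(\ph))$, and the theorem follows.
\end{proof}

\begin{Example}\rm
The exponent $(n+1)/2$ is optimal. Let $n\ge2$ and $\delta\in(0,1/2]$. Choose an even concave $\mathcal{C}^2$ function $g$ on $\R$ with $g(t)=\delta(1-|t|)$ for $|t|\ge\delta$ and $|g''|\le2$. Then $|g'|\le\delta$, and $\delta/2\le g\le\delta$ on $[-\delta,\delta]$. For $(t,y)\in\R\times\R^{n-1}$, put
$$
\ph(t,y):=\max\big\{g(t),\sqrt\delta\,\|y\|\big\}+\delta_{\BB(0,2)}(t,y).
$$
This function is hypoconvex. Comparing its values at $(0,0)$ and $(\pm1,0)$ gives $\rho(\ph)\ge\delta/2$. It is convex near every point outside the set $\{|t|\le\delta,\ \sqrt\delta\|y\|\le g(t)\}$, which lies in the interior of $\BB(0,2)$. So $\cN(\ph)$ is covered by the images of the two maps
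$$
(t,z)\mapsto\big((t,\sqrt\delta z),\,(g'(t),0)\big),\qquad
(t,\lambda,u)\mapsto\Big(\big(t,g(t)u/\sqrt\delta\big),\,\big(\lambda g'(t),(1-\lambda)\sqrt\delta u\big)\Big),
$$
where $|t|\le\delta$, $\|z\|\le1$, $\lambda\in[0,1]$ and $u\in\Sph^{n-2}$. For both maps, the derivative in $t$ is $O(1)$, and the derivatives in the other $n-1$ directions are $O(\sqrt\delta)$. By the area formula, $\cH^n(\cN(\ph))=O(\delta^{(n+1)/2})$ as $\delta\downarrow0$. For $n=1$, the function $g+\delta_{[-2,2]}$ gives the same conclusion.
\end{Example}

\section{Distance to Convexity of Sets via Variational Modulus of Convexity}\label{sec:sets}

In this section, $\Omega\subset\R^n$ is a nonempty compact set and $\ph=\delta_\Omega$. Then $D(x,v)=\delta^*_\Omega(v)-\la v,x\ra$ for $x\in\Omega$, and $M_c(v)$ is the intersection of $\Omega$ with a half-space when $v\ne0$. The sets $\cV(\delta_\Omega)$ and $\cS_0(\delta_\Omega)$ are invariant under multiplication by positive numbers; see Remark~\ref{rem:facts}(e). We measure them by
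$$
\sigma(\Omega):=\frac{\cH^{n-1}\big(\cV(\delta_\Omega)\cap\Sph^{n-1}\big)}{\cH^{n-1}(\Sph^{n-1})},\qquad
\sigma_0(\Omega):=\frac{\cH^{n-1}\big(\cS_0(\delta_\Omega)\cap\Sph^{n-1}\big)}{\cH^{n-1}(\Sph^{n-1})}.
$$
Since $\rho(\delta_\Omega)=\infty$ whenever $\Omega$ is not convex, the lack of convexity is now measured by the Hausdorff distance $d_H$. We begin with the counterpart of Proposition~\ref{prop:tilts}.

\begin{Proposition}[tilts of prox-regular sets]\label{prop:sets}
Let $\Omega\subset\R^n$ be nonempty, compact, connected and prox-regular. Then $\sigma_0(\Omega)\le\sigma(\Omega)$. Moreover, for almost every $v\notin\cS_0(\delta_\Omega)$, the set $M_c(v)$ is contractible for all $c>0$.
\end{Proposition}

\begin{proof}
Fix $v$, and put $E:=\Omega$, $F:=D(\cdot,v)$ and $Z:=\{x\in\Omega\mid v\in N_\Omega(x)\}$. The set $Z$ is closed and contains all local minimizers of $F$. For small $\tau>0$, the map $h_t(z):=P_\Omega(z+t\tau v)$ is well defined and continuous on $[0,1]\times\Omega$. The inequality $\|h_t(z)-z-t\tau v\|\le\|t\tau v\|$ gives
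$$
2t\tau\la v,h_t(z)-z\ra\ge\|h_t(z)-z\|^2,
$$
so $h$ is a descent. If $h_1(z)=z$, then $v$ is a proximal normal at $z$, and $z\in Z$. Thus Lemma~\ref{lem:deform} applies. By Lemmas~\ref{lem:sard} and \ref{lem:deform}(ii), the cone $\cS_0(\delta_\Omega)\setminus\cV(\delta_\Omega)$ is null. This proves $\sigma_0(\Omega)\le\sigma(\Omega)$.

The support function $\delta^*_\Omega$ is differentiable at almost every $v$, and then $M_0(v)$ is a single point $\ox$. Take such a $v$ outside $\cS_0(\delta_\Omega)$, so that $Z=\{\ox\}$, and let $c>0$. Choose $s>0$ so that $P_\Omega$ is single-valued and continuous on $\BB(\ox,s)$ and $2s\|v\|\le c$. By compactness, $M_{c'}(v)\subset\BB(\ox,s)$ for some $c'\in(0,c)$. Lemma~\ref{lem:deform}(i) deforms $M_c(v)$ within itself into $M_{c'}(v)$. The homotopy $(t,z)\mapsto P_\Omega((1-t)z+t\ox)$ then contracts $M_{c'}(v)$ to $\ox$ inside $\Omega\cap\BB(\ox,2s)\subset M_c(v)$.
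\end{proof}

\begin{Theorem}[distance to the convex hull]\label{thm:sets}
Let $n\ge2$, and let $\Omega\subset\R^n$ be nonempty, compact, connected and prox-regular, with diameter $d$ and convex hull $K$. Then
\begin{equation}\label{eq:sets}
\max\big\{d_H(\Omega,K),\,d_H(\partial\Omega,\partial K)\big\}\le4C_0^2\,d\,\sigma_0(\Omega)^{1/(n-1)}\le4C_0^2\,d\,\sigma(\Omega)^{1/(n-1)}.
\end{equation}
\end{Theorem}

\begin{proof}
The second inequality follows from Proposition~\ref{prop:sets}. Put $\sigma_0:=\sigma_0(\Omega)$ and
$$
T:=\big((2C_0)^n\sigma_0\big)^{1/(n-1)}\le4C_0^2\,\sigma_0^{1/(n-1)}.
$$
We show that both distances are at most $dT$. They are at most $d$, so we may assume that $d>0$ and $T<1$. Fix $t\in(T,1)$.

Let $A$ be the set of tilts $v$ in the shell $\{1-t\le\|v\|\le1+t\}$ for which some $M_c(v)$ with $c>0$ is not contractible. By Proposition~\ref{prop:sets} and the choice of $t$,
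$$
\vol A\le\sigma_0\,\omega_n\big((1+t)^n-(1-t)^n\big)\le2^n\sigma_0\,t\,\omega_n<(t/C_0)^n\omega_n.
$$
Lemma~\ref{lem:curve} provides a curve $\gamma$ that starts at $0$, has Euclidean length at most $t$, and has no translate contained in $A$. For a unit vector $u$, the curve $u+\gamma$ stays in the shell. It therefore contains a tilt $w$ such that $M_c(w)$ is contractible for all $c>0$. Since $M_c(w)=\Omega$ for large $c$, the set $\Omega$ is contractible.

Let $\ve>0$. We apply Proposition~\ref{prop:select}(i) with $Q=\Sph^{n-1}$, $B=\BB(0,1/d)$, $\eta=a=0$ and $\ell=dt$. It gives a continuous map $\xi\colon\Sph^{n-1}\to\Omega$ with
\begin{equation}\label{eq:support}
\la u,\xi(u)\ra\ge\delta^*_\Omega(u)-dt-\ve\quad\text{for all }u\in\Sph^{n-1}.
\end{equation}
As $\Omega$ is contractible, $\xi$ extends to a continuous map from $\BB(0,1)$ to $\Omega$.

Take $z\in K\setminus\Omega$ and $0\le\beta<\dist(z,\Omega)$. The map $G(u):=\xi(u)+\beta u-z$ has no zero in $\BB(0,1)$. By Brouwer's theorem, there is a unit vector $u$ with $\la G(u),u\ra\le0$. We also have $\delta^*_\Omega(u)\ge\la u,z\ra+\dist(z,\partial K)$. Together with \eqref{eq:support}, this gives $\beta+\dist(z,\partial K)\le dt+\ve$. Letting $\beta\uparrow\dist(z,\Omega)$, $\ve\downarrow0$ and $t\downarrow T$, we arrive at
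\begin{equation}\label{eq:depth}
\dist(z,\Omega)+\dist(z,\partial K)\le dT\quad\text{for all }z\in K\setminus\Omega.
\end{equation}

In particular, $d_H(\Omega,K)\le dT$. A point $z\in\partial K$ either belongs to $\Omega$, and hence to $\partial\Omega$, or satisfies $\dist(z,\partial\Omega)=\dist(z,\Omega)\le dT$. A point of $\partial\Omega$ either belongs to $\partial K$ or is a limit of points of $K\setminus\Omega$, and in both cases it lies within $dT$ of $\partial K$ by \eqref{eq:depth}. Thus $d_H(\partial\Omega,\partial K)\le dT$.
\end{proof}

\begin{Example}\label{ex:dent}\rm
Estimate \eqref{eq:sets} is optimal in every dimension up to an absolute constant. Example~\ref{ex:bump} gives a smooth function $f$ on $\R^{n-1}$, supported in the open unit ball, with $0\le f\le1$, $f(0)\ge1/2$ and $\|\nabla f\|\le2$. For $\delta\in(0,1/2]$, consider the dented cylinder
$$
\Omega:=\big\{(y,t)\in\R^{n-1}\times\R\;\big|\;\|y\|\le1,\ \delta f(y)\le t\le1\big\}.
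$$
It is compact, connected and prox-regular, has diameter less than $3$, and contains the origin in its convex hull. If $\|y\|\le\delta/6$, then $f(y)\ge1/6$, so $\dist(0,\Omega)\ge\delta/6$. The set is locally convex away from the dent. Hence every unit vector in $\cV(\delta_\Omega)$ is the radial projection of a point $(p,-1)$ with $\|p\|\le2\delta$. This projection is $1$-Lipschitz, and $\cH^{n-1}(\Sph^{n-1})\ge\omega_{n-1}$. It follows that $\sigma(\Omega)\le(2\delta)^{n-1}$, and so
$$
d_H(\Omega,\conv\Omega)\ge\tfrac1{36}\,\sigma(\Omega)^{1/(n-1)}\diam\Omega.
$$
\end{Example}

Neither connectedness nor prox-regularity can be omitted from the estimate in terms of $\sigma(\Omega)$. A two-point set has $\sigma(\Omega)=0$. So does the planar cross $([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$: it is locally convex except at the origin, where the limiting normal cone consists of two lines.

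\medskip
Finally, let $M\subset\R^n$ be a compact connected embedded $\mathcal{C}^2$ hypersurface without boundary, with Gauss--Kronecker curvature $\kappa$. Its normalized total absolute curvature is
$$
\tau(M):=\frac1{\cH^{n-1}(\Sph^{n-1})}\int_M|\kappa|\,d\cH^{n-1}.
$$
The Chern--Lashof theorem \cite{cl57} says that $\tau(M)\ge1$, with equality exactly when $M$ bounds a convex body. Theorem~\ref{thm:sets} makes the equality case quantitative.

\begin{Corollary}[stability in the Chern--Lashof theorem]\label{cor:cl}
Let $n\ge2$, and let $M\subset\R^n$ be a compact connected embedded $\mathcal{C}^2$ hypersurface without boundary. Then
$$
d_H\big(M,\partial(\conv M)\big)\le4C_0^2\,\big(\tau(M)-1\big)^{1/(n-1)}\diam M,
$$
and the exponent $1/(n-1)$ cannot be increased.
\end{Corollary}

\begin{proof}
The compact region $\Omega$ bounded by $M$ is connected and prox-regular, and has the same diameter and convex hull as $M$. Let $\nu\colon M\to\Sph^{n-1}$ be the outer unit normal. For a unit vector $u$, the points $x$ with $u\in N_\Omega(x)$ form the set $\nu^{-1}(u)$. This set always contains a maximizer of $\la u,\cdot\ra$ over $\Omega$, so it has at least two points when $u\in\cS_0(\delta_\Omega)$. By the area formula, $\tau(M)$ is the average of $\#\nu^{-1}(u)$ over the sphere. Hence $\tau(M)\ge1+\sigma_0(\Omega)$, and the estimate follows from Theorem~\ref{thm:sets}.

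For the last assertion, take a smooth convex body in $\{t\ge0\}$ that contains the cylinder $\{\|y\|\le1,\ 0\le t\le1\}$, and make the dent of Example~\ref{ex:dent} in its flat face. This adds at most $\delta^{n-1}\int|\det\nabla^2f|$ to the integral of $|\kappa|$, so $\tau(M)-1=O(\delta^{n-1})$. On the other hand, the origin lies on $\partial(\conv M)$ and is at distance at least $\delta/6$ from $M$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the passage from variational convexity to classical convexity is stable. For regular composite functions with bounded domain, and for compact connected prox-regular sets, the distance to convexity is controlled by the measure of the tilts at which the variational modulus is negative. The constants in these estimates do not depend on the dimension, on a Lipschitz constant, or on a level of prox-regularity. For the same functions, we have also found the optimal exponent in the lower bound for the measure of the nonconvex part of the subdifferential graph.

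\medskip
Several questions remain open. The best constant in \eqref{eq:alex} lies between $1/2$ and $10^4$, and we have made no attempt to optimize it. We do not know whether the factor $2n+1$ in Theorem~\ref{thm:main}(i) has the right order of growth, or how the best constant $c_n$ in Theorem~\ref{thm:graph} depends on $n$. It would also be of interest to extend Corollary~\ref{cor:cl} to immersed submanifolds of arbitrary codimension.

\end{document}
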